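# Exponential lower bounds for discrete formulations of submodular constraints on lattices, with application to minimum cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when an optimization problem on one lattice can be rewritten on another. A *formulation* replaces every constraint on $n$ variables by a submodular function on one finite host lattice, so that all non-negative weighted sums keep their minimum. It is *discrete* if these functions are integer-valued, or if every element of the host decodes to an assignment that is no worse on any constraint. No locality is assumed.

For each finite lattice $\mathcal L$ we give finitely many submodular functions of arity at most three with the following property. In any variety of lattices, they have discrete formulations of height $O(n)$ if the variety contains $\mathcal L$ or its dual, and need height $2^{\Omega(n)}$ otherwise. In particular, discrete formulations by submodular set functions are exponentially large for every non-distributive lattice. We also show that discrete formulations by minimum cuts need exponentially many nodes already for Boolean submodular constraints of arity at most four.

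**Keywords:** submodular function, lattice variety, constraint satisfaction, minimum cut, lower bound.

**AMS subject classification:** 90C27, 68Q17, 06B20.

## 1 Introduction

Sub- and supermodularity on lattices explain the tractability of many constraint optimization problems. The classical way to use this structure is to rewrite the problem. Constraints on a distributive lattice become submodular set functions. Cohen, Cooper, Jeavons and Krokhin [4] turned 2-monotone predicates on any lattice into a minimum cut problem, and Krokhin and Larose [14] did the same for all supermodular predicates on diamonds. For the pentagon, and for Mal'tsev products in general, the method of [14] is different: it runs one optimization algorithm inside another.

Thapper and Živný later showed that a linear program solves the problem on every finite lattice (see [12]). This leaves open whether non-distributive lattices give new optimization problems, or only set functions and cuts in an unfamiliar encoding. The known negative results [11, 17] concern gadgets that treat each variable separately. They do not exclude a network of polynomial size whose nodes stand for arbitrary properties of the whole assignment.

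We answer this question for *discrete formulations*, a class that allows such global encodings and includes the reductions to set functions and cuts mentioned above. We prove the following.

- Constraints on $\mathcal L$ have discrete formulations of subexponential height in a variety if and only if that variety contains $\mathcal L$ or its dual (Theorem 5.1). Thus set functions suffice exactly when $\mathcal L$ is distributive.
- For constraints on a diamond, every discrete formulation of subexponential height has a host containing a diamond (Theorem 5.4). This excludes all the lattices built from Mal'tsev products in [14].
- Boolean submodular constraints of arity at most four need exponentially many nodes in every discrete formulation by minimum cuts (Theorem 5.6).

These are bounds on the size of formulations, not on running time, and they use no complexity assumption. We do not know whether they hold without discreteness. Along the way we answer, in the negative, the question from [14] on implementing supermodular predicates by 2-monotone ones.

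## 2 Submodularity, lattices, and varieties

In this section we fix terminology. All lattices on which we optimize are finite. Throughout, $\mathcal L$ has least element $0$ and greatest element $1\ne0$. The dual of $\mathcal L$ is denoted by $\mathcal L^\partial$, the pentagon by $\mathcal N_5$, and the diamond with $t$ atoms by $\mathcal M_t$. The *height* of a lattice is the length of its longest chain. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

**Definition 2.1** *A real function $f$ on a lattice is* submodular *if*
$$f(a\sqcap b)+f(a\sqcup b)\le f(a)+f(b)\quad\text{for all }a,b.$$
*It is a* valuation *if equality always holds.*

We minimize submodular functions, which is equivalent to maximizing supermodular ones. A lattice and its dual have the same submodular functions. The next lemma is immediate from the definition.

**Lemma 2.2** *The zeros of a non-negative submodular function are closed under $\sqcap$ and $\sqcup$.*

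A function on a product of lattices is submodular if it is submodular in each argument and has decreasing differences in each pair of arguments [15].

A *variety* is a class of lattices defined by identities. We use the following standard facts; see [8] for the first three and Lemma 6.21 of [9] for the last.

- **(L1)** If $\mathcal L$ is not in a variety $\mathbf V$, then some inequality $t\sqsubseteq s$ between lattice terms holds in $\mathbf V$ and fails in $\mathcal L$.
- **(L2)** The variety generated by a finite lattice $\mathcal K$ contains $\mathcal L$ if and only if $\mathcal L$ is a homomorphic image of a sublattice of a finite power of $\mathcal K$.
- **(L3)** A modular lattice without a sublattice $\mathcal M_3$ is distributive.
- **(L4)** A finite lattice with homomorphic image $\mathcal M_3$ has a sublattice $\mathcal M_3$.

## 3 Formulations of constraint problems

**Definition 3.1** *A* language *$\Gamma$ on $\mathcal L$ is a finite set of integer-valued submodular functions on powers of $\mathcal L$. A* constraint *on $n$ variables is a function $c(x)=f(x_{v_1},\ldots,x_{v_k})$ on $\mathcal L^n$, where $f\in\Gamma$ and the indices may repeat. An* instance *is a sum $\sum_c\varrho_c\,c$ with weights $\varrho_c\ge0$.*

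**Definition 3.2** *A* formulation *of $\Gamma$ on $n$ variables consists of a finite lattice $\mathcal H$, called the* host*, and a submodular function $\bar c:\mathcal H\to\mathbb R$ for every constraint $c$, such that*
$$\min_{\xi\in\mathcal H}\sum_c\varrho_c\,\bar c(\xi)=\min_{x\in\mathcal L^n}\sum_c\varrho_c\,c(x)\quad\text{for all weights }\varrho\ge0.$$
*Its* height *is that of $\mathcal H$. It is* integral *if all $\bar c$ are integer-valued. It is* decodable *if for every $\xi\in\mathcal H$ there is an $x\in\mathcal L^n$ with $c(x)\le\bar c(\xi)$ for all $c$. It is* discrete *if it is integral or decodable.*

The functions $\bar c$ need not have bounded arity or be efficiently computable. Infinite costs are modelled by passing to a sublattice, which preserves identities and does not increase the height.

**Example 3.3** The host $\mathcal L^n$ with $\bar c=c$ is a discrete formulation of height $O(n)$. Every function on a chain is submodular, so any linear order on the set of assignments gives another one, of height $|\mathcal L|^n-1$. $\square$

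**Example 3.4** [Min Cut] Take a network with a source, a sink, $N$ further nodes, and some arcs of infinite capacity. The source sides of its finite cuts form a distributive lattice of height at most $N$. A formulation on this host is a *cut formulation with $N$ nodes* if each $\bar c$ is a constant plus the cut function of a set of arcs with non-negative capacities. The chain in Example 3.3 is a cut formulation on a path.

The networks of [4, 14] give integral cut formulations, since each constraint contributes one finite arc whose capacity is its weight. Gadgets with auxiliary variables, and the encodings of [10, 11], give decodable ones. $\square$

**Example 3.5** Fix any maps $e:\mathcal L^n\to\mathcal H$ and $r:\mathcal H\to\mathcal L^n$. Suppose that every instance $I$ has a submodular function $F_I$ on $\mathcal H$ with $F_I\circ e\le I$ and $I\circ r\le F_I$. The dependence of $F_I$ on $I$ may be arbitrary. Then $\bar c=F_c$ defines a decodable formulation. So our lower bounds apply to all such reductions, whether or not they are linear in the weights. $\square$

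Asking for one object that serves all instances on $n$ variables follows the theory of extended formulations [3, 16]. The lower bounds of that theory for linear programs cannot apply here, since our problems have linear programs of polynomial size [12]. Fiorini and Pashkovich [6] proved exponential bounds for a different restricted class, formulations by uncapacitated flows.

The closest earlier results concern gadgets. Živný, Cohen and Jeavons [17] found a Boolean submodular function of arity four that binary submodular functions cannot express with auxiliary variables. Iwamasa [11] allowed each variable to be encoded by its own block of nodes, and found bisubmodular and $k$-submodular functions that still have no network representation.

Results about gadgets do not by themselves bound formulations, as the next proposition shows. A predicate is *2-monotone* if it holds exactly on $I\cup F$, where $I$ is a principal ideal or empty and $F$ is a principal filter or empty. Krokhin and Larose [14] asked whether every supermodular predicate on a lattice can be strictly implemented by 2-monotone predicates on that lattice.

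**Proposition 3.6** *Let $a,b,c,d$ be the atoms of $\mathcal M_4$. The supermodular predicate $p(x)=[x\ne a]$ is not, even up to an additive constant, of the form $\max_z J(x,z)$, where $J$ is a non-negative combination of 2-monotone predicates on $\mathcal M_4$.*

**Proof:** Put $m(b,c,d)=a$, and $m(x,y,z)=(x\sqcap y)\sqcup(x\sqcap z)\sqcup(y\sqcap z)$ for all other triples. Then $m$ lies between the meet and the join of any two of its arguments. Apply the operations $x\sqcap y\sqcap z$, $m$, $x\sqcup y\sqcup z$ componentwise to three tuples. If $i$ of the tuples lie in $I$, so do the first $i$ results. If $j$ of them lie in $F$, so do the last $j$ results. Hence the number of tuples satisfying a 2-monotone predicate does not decrease.

Applying this to optimal extensions of $b$, $c$ and $d$ would give $p(0)+p(a)+p(1)\ge p(b)+p(c)+p(d)$, that is, $2\ge3$. $\square$

This predicate is nevertheless handled by the network of [14], together with all other supermodular predicates on $\mathcal M_4$.

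We now define the language for our lower bounds. For $p\in\mathcal L$, let $\psi_p(w)=0$ if $w\sqsupseteq p$. Otherwise let $\psi_p(w)=-2^{\nu(w)}$, where $\nu(w)$ is the number of elements $w'\sqsupseteq w$. For $Y,Z\in\{0,1\}$ and $w,y,z\in\mathcal L$, put
$$G_p(w,Y,Z)=YZ\,[w\not\sqsupseteq p]+(1-Y)(1-Z)\,\psi_p(w),$$
$$g_p(w,y,z)=G_p(w,[y\ne0],[z\ne0]).$$

**Definition 3.7** *The language $\Gamma_{\mathcal L}$ consists of the following functions, for all $a,b,p\in\mathcal L$:*

1. *$[y\not\sqsubseteq a]$, $[w\not\sqsupseteq b]$, and the binary function $[y\not\sqsubseteq a]\cdot[w\not\sqsupseteq b]$;*
2. *$g_p$, and the function defined in the same way from $\mathcal L^\partial$.*

**Lemma 3.8** *All functions in $\Gamma_{\mathcal L}$ are submodular.*

**Proof:** The two unary functions are submodular and non-negative. The first is increasing and the second is decreasing, so their product has decreasing differences and is submodular.

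The function $\psi_p$ is increasing and non-positive. Let $w,w'$ be incomparable. If both lie above $p$, then $\psi_p$ vanishes on them and on their meet and join. Otherwise $w\sqcap w'\not\sqsupseteq p$, and $\nu(w\sqcap w')$ exceeds both $\nu(w)$ and $\nu(w')$, so $\psi_p(w\sqcap w')\le\psi_p(w)+\psi_p(w')$. Thus $\psi_p$ is submodular, and $G_p$ is submodular in $w$.

The coefficient of $YZ$ in $G_p$ is $[w\not\sqsupseteq p]+\psi_p(w)\le0$. The increment of $G_p$ in $Y$ is
$$Z\,[w\not\sqsupseteq p]-(1-Z)\,\psi_p(w),$$
which is non-negative and decreasing in $w$. The same holds for the increment in $Z$. Hence $G_p$ is submodular, and increasing in $Y$ and $Z$. The map $y\mapsto[y\ne0]$ preserves joins and sends a meet to at most the minimum of the images. Therefore $g_p$ is submodular. The remaining functions are dual. $\square$

## 4 Formulations of small height

In this section we fix a language $\Gamma\supseteq\Gamma_{\mathcal L}$ and a discrete formulation of it with host $\mathcal H$. We transfer operations from $\mathcal H$ to $\mathcal L$ by encoding and decoding, a standard idea in the algebraic theory of constraints [2, 13].

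Two difficulties arise. First, the transferred operations may just permute their arguments, as they do for the chain in Example 3.3. Small height rules this out on a suitable set of assignments. Second, an element of $\mathcal H$ may cost more than the assignment it decodes to, so terms cannot simply be evaluated one operation at a time. The functions $g_p$ overcome this.

### 4.1 Encoding and decoding

**Lemma 4.1** *For each $\xi\in\mathcal H$ there is a random assignment $r(\xi)$ with $\mathbb E\,c(r(\xi))\le\bar c(\xi)$ for all $c$. For each $x\in\mathcal L^n$, the set*
$$E_x=\{\xi\in\mathcal H\mid\bar c(\xi)=c(x)\text{ for all }c\}$$
*is non-empty, and $r(\xi)=x$ on it.*

**Proof:** For all $\varrho\ge0$ we have $\min_x\sum\varrho_c c(x)\le\sum\varrho_c\bar c(\xi)$, so the minimax theorem gives $r(\xi)$. In the same way, for each $x$ there is a random $\xi$ with $\mathbb E\,\bar c(\xi)\le c(x)$ for all $c$.

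Consider the unary constraints of Definition 3.7 that vanish at $x$. They have no other common zero. For each of them $\bar c\ge0$, so $\bar c$ vanishes on the support of the random $\xi$. On this support we therefore have $r(\xi)=x$ and $\bar c(\xi)\ge c(x)$ for all $c$. Comparing with the expectation gives equality. The same unary constraints show that $r(\xi)=x$ on all of $E_x$. $\square$

We fix $r$, taking it deterministic if the formulation is decodable. We write $r_v(\xi)$ for the $v$-th coordinate of $r(\xi)$. Statements about $r_v(\xi)$ are meant to hold with probability one.

Let $e(x)$ be a maximal element of $E_x$. For $X\subseteq\mathcal L^n$, let $\langle X\rangle$ be the sublattice of $\mathcal H$ generated by the elements $e(x)$, $x\in X$. Lemma 2.2 gives:

$$\text{if a constraint }c\ge0\text{ vanishes on }X,\text{ then }c(r(\xi))=0\text{ for all }\xi\in\langle X\rangle.\tag{1}$$

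### 4.2 Boolean coordinates

A coordinate $v$ is *Boolean* for $X$ if $x_v\in\{0,1\}$ for all $x\in X$. The next lemma is the only place where discreteness is used.

**Lemma 4.2** *Let $v$ be Boolean for $X$.*

1. *On $\langle X\rangle$, the value $r_v$ is deterministic and is a valuation with values in $\{0,1\}$.*
2. *If $r_v(e(x)\sqcup e(y))=x_v\sqcup y_v$ for all $x,y\in X$, then $r_v$ is a homomorphism from $\langle X\rangle$ to $\{0,1\}$.*

**Proof:** Let $c_0=[x_v\ne0]$ and $c_1=[x_v\ne1]$. The function $\bar c_0+\bar c_1-1$ is submodular and non-negative. It vanishes on the generators, and hence on $\langle X\rangle$. There, $r_v\in\{0,1\}$ and $\bar c_0=\Pr[r_v=1]$. Both $\bar c_0$ and $1-\bar c_0=\bar c_1$ are submodular on $\langle X\rangle$, so $\bar c_0$ is a valuation on it. This probability is $0$ or $1$ in both the integral and the decodable case. This proves the first statement.

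Call a pair $\xi,\eta\in\langle X\rangle$ *good* if $r_v(\xi\sqcap\eta)$ is the minimum of $r_v(\xi)$ and $r_v(\eta)$. Equivalently, $r_v(\xi\sqcup\eta)$ is their maximum. Every pair with equal values is good.

Let $\xi,\xi',\eta$ be pairwise good. Two of them, say $\xi$ and $\xi'$, have equal values. Then $\xi\sqcap\eta$ and $\xi'\sqcap\eta$ both have the least of the three values, and hence so does $\xi\sqcap\xi'\sqcap\eta$. Dually, $\xi\sqcup\xi'\sqcup\eta$ has the greatest. It follows that each of the three elements forms a good pair with the meet and with the join of the other two. So a pairwise good set stays pairwise good when the meet or join of two members is added. Starting from the generators, we find that all pairs in $\langle X\rangle$ are good. $\square$

**Definition 4.3** *A set $X\subseteq\mathcal L^n$ is* free *if every map $X\to\mathcal L$ has the form $x\mapsto x_v$ for some coordinate $v$. It is* coherent *if $r_v$ is a homomorphism on $\langle X\rangle$ for every coordinate $v$ that is Boolean for $X$.*

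**Proposition 4.4** *Let $q\ge2$ and $\varepsilon=1/(2q|\mathcal L|^q)$. If $n$ is large enough in terms of $q$ and $|\mathcal L|$, and $\mathcal H$ has height at most $2^{\varepsilon n}$, then some free set of $q$ assignments is coherent with respect to $\mathcal H$ or to $\mathcal H^\partial$ (with the same $e$ and $r$).*

**Proof:** Choose $m=\lfloor\exp(\varepsilon n)\rfloor$ assignments independently and uniformly. The probability that some $q$ of them miss some pattern in $\mathcal L^q$ is at most
$$m^q\,|\mathcal L|^q\,(1-|\mathcal L|^{-q})^n\le|\mathcal L|^q\exp(-q\varepsilon n)<1.$$
So there are $m$ distinct assignments, any $q$ of which form a free set. Their images under $e$ are distinct. The host is a union of at most $2^{\varepsilon n}+1$ antichains, so for large $n$ at least $4^q$ of these images are pairwise incomparable.

Let $e(x),e(y)$ be two of them, and put $\xi=e(x)\sqcap e(y)$ and $\eta=e(x)\sqcup e(y)$. Let $A$ be the set of coordinates where $(x_v,y_v)=(1,0)$, and $B$ the set where $(x_v,y_v)=(0,1)$. Both are non-empty.

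For $u,u'\in A$, the constraint $z\mapsto[z_u\ne0][z_{u'}\ne1]$ vanishes at $x$ and $y$. By (1) and Lemma 4.2, $r(\eta)$ has a constant value $\lambda_A\in\{0,1\}$ on $A$. Likewise it has a constant value $\lambda_B$ on $B$. By the valuation property, $r(\xi)$ has the values $1-\lambda_A$ and $1-\lambda_B$ there.

**Claim.** $\lambda_A=\lambda_B$.

Otherwise, by symmetry, $\lambda_A=1$ and $\lambda_B=0$. Fix $u\in A$ and $u'\in B$. For every coordinate $v$, the constraints
$$z\mapsto[z_u\ne0][z_v\not\sqsupseteq x_v]\qquad\text{and}\qquad z\mapsto[z_v\not\sqsubseteq x_v][z_{u'}\ne1]$$
vanish at $x$ and $y$. By (1), $r(\eta)=x$. The same argument gives $r(\xi)=y$. Hence, for every constraint $c$,
$$c(x)\le\bar c(\eta)\le c(x)+c(y)-\bar c(\xi)\le c(x).$$
So $\eta\in E_x$, and $\eta=e(x)$ by maximality. This contradicts incomparability and proves the claim.

Colour the pair $\{x,y\}$ by $\lambda_A$. By Ramsey's theorem, there are $q$ assignments all of whose pairs have the same colour. By Lemma 4.2, they are coherent with respect to $\mathcal H$ if the colour is $1$, and with respect to $\mathcal H^\partial$ if it is $0$. $\square$

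### 4.3 Evaluating terms

The maximality of $e(x)$ is not used again. The remaining arguments can therefore be dualized by reversing both $\mathcal L$ and $\mathcal H$.

**Lemma 4.5** *Let $X$ be free and coherent, and partitioned into non-empty sets $X_1,X_2$. For every coordinate $v$ and every $p\in\mathcal L$ there is a set $Z\subseteq\langle X\rangle$, closed under $\sqcap$ and $\sqcup$, such that:*

1. *$r_v(\zeta)\sqsupseteq p$ for all $\zeta\in Z$;*
2. *if $\zeta\in Z$ and $\eta\in\langle X_1\rangle\cup\langle X_2\rangle$, then $\zeta\sqcup\eta\in Z$;*
3. *if $\xi_1\in\langle X_1\rangle$, $\xi_2\in\langle X_2\rangle$ and $r_v(\xi_1\sqcap\xi_2)\sqsupseteq p$, then $\xi_1\sqcup\xi_2\in Z$.*

**Proof:** For $i=1,2$, choose a coordinate $u_i$ that is $1$ on $X_i$ and $0$ on the other part. Let $c(x)=g_p(x_v,x_{u_1},x_{u_2})$. By coherence, $N_i=\{\xi\in\langle X\rangle\mid r_{u_i}(\xi)=1\}$ is a filter of $\langle X\rangle$. On $N_i$ the term with $\psi_p$ disappears, so $\bar c\ge0$. Hence the set $Z_i$ of zeros of $\bar c$ in $N_i$ is a sublattice. It contains $\langle X_i\rangle$, because $c$ vanishes on $X_i$.

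Put $Z=Z_1\cap Z_2$. Property 1 holds because $g_p(w,1,1)=[w\not\sqsupseteq p]$. For property 2, if $\eta\in\langle X_i\rangle$ then $\zeta\sqcup\eta$ lies in $Z_i$ and in both filters.

For property 3, $\bar c$ vanishes at $\xi_1$ and $\xi_2$. Since $g_p(w,y,z)=0$ whenever $w\sqsupseteq p$, we have $\bar c(\xi_1\sqcap\xi_2)\ge0$. Submodularity gives $\bar c(\xi_1\sqcup\xi_2)\le0$. As $\xi_1\sqcup\xi_2$ lies in both filters, it belongs to $Z$. $\square$

A term has *level* $d$ if all its variable occurrences are at depth exactly $d$. Using $u=u\sqcap u$, any finite set of terms can be brought to a common level.

**Proposition 4.6** *Let $t,s$ be terms of level $d$ in $k$ variables, and let $\mathbf a\in\mathcal L^k$. Let $X$ be a free and coherent set of size $k\,2^{2d+1}$. Then there are a coordinate $v$ and elements $\xi,\eta\in\langle X\rangle$ such that:*

1. *$r_v(\xi)\sqsupseteq t(\mathbf a)$ and $r_v(\eta)\sqsubseteq s(\mathbf a)$;*
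2. *$\xi$ and $\eta$ are identified in every homomorphic image of $\langle X\rangle$ that satisfies $t\sqsubseteq s$.*

**Proof:** Index $X$ by quadruples $(j,\alpha,\beta,i)$ with $1\le j\le k$, $\alpha,\beta\in\{1,2\}^d$ and $i\in\{1,2\}$. Write $e_{j\alpha\beta i}$ for the corresponding generator. Choose a coordinate $v$ at which every assignment with first index $j$ has the value $a_j$. Define
$$P_j^{\alpha i}=\mathop{\sqcap}_{\beta}e_{j\alpha\beta i},\qquad Q_j^{\beta i}=\bigsqcup_{\alpha}e_{j\alpha\beta i},\qquad R_j^i=\bigsqcup_\alpha P_j^{\alpha i}.$$
For all $\alpha,\beta$ we have $P_j^{\alpha i}\sqsubseteq e_{j\alpha\beta i}\sqsubseteq Q_j^{\beta i}$, and so
$$P_j^{\alpha i}\sqsubseteq R_j^i\sqsubseteq Q_j^{\beta i}.\tag{2}$$

For a subterm $u$ of $t$ of level $h$ and a word $\sigma\in\{1,2\}^{d+1-h}$, define $T_u^\sigma$ as follows. If $u$ is the $j$-th variable, then $T_u^\sigma=P_j^\sigma$. If $u=u'\circ u''$, where $\circ$ is $\sqcap$ or $\sqcup$, then
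$$T_u^\sigma=\bigl(T_{u'}^{1\sigma}\sqcup T_{u'}^{2\sigma}\bigr)\circ\bigl(T_{u''}^{1\sigma}\sqcup T_{u''}^{2\sigma}\bigr).\tag{3}$$
Thus $T_u^\sigma$ is built from generators whose word $\alpha i$ ends in $\sigma$. For $1\le h\le d+1$, partition $X$ according to the $h$-th letter of $\alpha i$, and let $Z_h(p)$ be the set given by Lemma 4.5.

**Claim.** *For every subterm $u$, we have $r_v\sqsupseteq u(\mathbf a)$ on the sublattice generated by all the elements $T_u^\sigma$.*

We use induction on the level $h$. For $h=0$, apply (1) to the constraint $[x_v\not\sqsupseteq a_j]$ and the assignments with first index $j$.

Let $h\ge1$. The elements $T_{u'}^{1\sigma}$ and $T_{u'}^{2\sigma}$ are generated by the first and second parts of the $h$-th partition, respectively. By induction, $r_v\sqsupseteq u'(\mathbf a)$ at their meet. By property 3 of Lemma 4.5, the first bracket in (3) lies in $Z_h(p)$ for every $p\sqsubseteq u'(\mathbf a)$. Similarly, the second lies in $Z_h(p)$ for every $p\sqsubseteq u''(\mathbf a)$.

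If $\circ$ is $\sqcap$, both brackets lie in $Z_h(u(\mathbf a))$, and hence so does $T_u^\sigma$. If $\circ$ is $\sqcup$, property 2 shows that $T_u^\sigma$ lies in both $Z_h(u'(\mathbf a))$ and $Z_h(u''(\mathbf a))$. These sets are closed under the lattice operations and do not depend on $\sigma$. Property 1 now proves the claim.

Write $T^i=T_t^i$ for $i=1,2$. Dually, construct $S^1,S^2$ from the term $s$ and the elements $Q_j^{\beta i}$, with meets inside the brackets of (3). By the dual of the claim, $\eta=S^1\sqcup S^2$ satisfies $r_v(\eta)\sqsubseteq s(\mathbf a)$.

Put $\xi=T^1\sqcup T^2\sqcup S^1\sqcup S^2$. The claim and property 3 give $T^1\sqcup T^2\in Z_{d+1}(t(\mathbf a))$. Each $S^i$ is generated by the $i$-th part of the last partition. By property 2, $\xi\in Z_{d+1}(t(\mathbf a))$, and so $r_v(\xi)\sqsupseteq t(\mathbf a)$.

Finally, (2) and induction give
$$T^i\sqsubseteq t(R_1^i,\ldots,R_k^i)\qquad\text{and}\qquad s(R_1^i,\ldots,R_k^i)\sqsubseteq S^i.$$
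In an image satisfying $t\sqsubseteq s$, the image of $T^i$ is therefore below that of $S^i$. So $\xi$ and $\eta$ have the same image. $\square$

## 5 The lower bounds

### 5.1 Hosts from a variety

**Theorem 5.1** *Let $\mathcal L$ be a finite lattice and $\mathbf V$ a variety of lattices.*

1. *If $\mathbf V$ contains $\mathcal L$ or $\mathcal L^\partial$, then every language on $\mathcal L$ has discrete formulations of height $O(n)$ with host in $\mathbf V$.*
2. *Otherwise there is an $\varepsilon>0$ such that, for all large $n$, every discrete formulation of $\Gamma_{\mathcal L}$ on $n$ variables with host in $\mathbf V$ has height greater than $2^{\varepsilon n}$.*

**Proof:** For the first statement, take $\mathcal L^n$ or its dual as the host.

For the second, $\mathcal L$ belongs neither to $\mathbf V$ nor to the variety $\mathbf V^\partial$ of duals of its members. For each of these two varieties, use (L1) to choose an inequality that holds in it and fails in $\mathcal L$. We may assume that all four terms have level $d$ and are written in $k$ variables. Let $q=k\,2^{2d+1}$, and let $\varepsilon$ be as in Proposition 4.4.

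Suppose that $n$ is large and the height is at most $2^{\varepsilon n}$. After dualizing the host if necessary, we have a free and coherent set of size $q$. The host satisfies one of the two chosen inequalities, say $t\sqsubseteq s$. Choose $\mathbf a\in\mathcal L^k$ with $t(\mathbf a)\not\sqsubseteq s(\mathbf a)$. In Proposition 4.6 we then have $\xi=\eta$, so $t(\mathbf a)\sqsubseteq r_v(\xi)\sqsubseteq s(\mathbf a)$, a contradiction. $\square$

Homomorphic images and direct products were shown in [14] to preserve oracle-tractability. The next corollary says that, together with sublattices and duality, they account for all small discrete formulations of $\Gamma_{\mathcal L}$ over a fixed lattice.

**Corollary 5.2** *Let $\mathcal K$ be a finite lattice with at least two elements. Let $N(n)$ be the least $N$ such that $\Gamma_{\mathcal L}$ has a discrete formulation on $n$ variables whose host is a sublattice of $\mathcal K^N$. If $\mathcal L$ or $\mathcal L^\partial$ is a homomorphic image of a sublattice of a finite power of $\mathcal K$, then $N(n)=O(n)$. Otherwise $N(n)=2^{\Theta(n)}$.*

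**Proof:** In the first case, let $\varphi$ map a sublattice $\mathcal S$ of $\mathcal K^d$ onto $\mathcal L$ or its dual. Take the host $\mathcal S^n$ and put $\bar c=c\circ\varphi$, with $\varphi$ applied componentwise.

In the second case, the lower bound follows from (L2) and Theorem 5.1, since $\mathcal K^N$ has height at most $N|\mathcal K|$. The chain in Example 3.3 gives the upper bound. $\square$

**Corollary 5.3** *The following hold for discrete formulations.*

1. *$\Gamma_{\mathcal L}$ can be formulated by submodular set functions on a ground set of size $2^{o(n)}$, possibly restricted to a lattice family, if and only if $\mathcal L$ is distributive.*
2. *If $\mathcal L$ is not modular, every modular host for $\Gamma_{\mathcal L}$ has height $2^{\Omega(n)}$. In particular, a lattice of subspaces hosting $\Gamma_{\mathcal N_5}$ has exponential dimension.*
3. *For every variety $\mathbf V$ other than that of all lattices, there is a finite bounded lattice $\mathcal L$, in the sense of [14], such that every host in $\mathbf V$ for $\Gamma_{\mathcal L}$ has height $2^{\Omega(n)}$.*

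**Proof:** The first two statements follow because the distributive and the modular varieties are closed under duality. For the third, the finite bounded lattices generate the variety of all lattices (see Section 4.2 of [14]). So some finite bounded lattice $\mathcal B$ is not in $\mathbf V$. Take $\mathcal L=\mathcal B\times\mathcal B^\partial$, which is bounded and isomorphic to its dual. $\square$

The pentagon lies in the Mal'tsev product of two classes of distributive lattices. By the first statement, the nested algorithm of [14] for it cannot be replaced by one discrete set-function formulation of subexponential size.

### 5.2 Diamonds

The lattices obtained from finite distributive ones by Mal'tsev products and homomorphic images lie in no proper variety, so Theorem 5.1 does not treat them all at once. However, none of them contains a diamond [14], and this is enough.

**Theorem 5.4** *Let $\mathcal L$ be a finite modular non-distributive lattice with rank function $\mathrm{rk}$, and let $\Gamma=\Gamma_{\mathcal L}\cup\{\mathrm{rk},-\mathrm{rk}\}$. There is an $\varepsilon>0$ such that, for all large $n$, the host of every discrete formulation of $\Gamma$ of height at most $2^{\varepsilon n}$ has a sublattice $\mathcal M_3$.*

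**Proof:** Let $t=z_1\sqcap(z_2\sqcup z_3)$ and $s=(z_1\sqcap z_2)\sqcup(z_1\sqcap z_3)$. Choose $\mathbf a$ such that $t(\mathbf a)$ is strictly above $s(\mathbf a)$. Suppose that the host has no sublattice $\mathcal M_3$; then neither has its dual. Apply Propositions 4.4 and 4.6 to obtain $X$, $v$, $\xi$ and $\eta$.

Let $c=\mathrm{rk}(x_v)$ and $c'=-\mathrm{rk}(x_v)$. The function $\bar c+\bar c'$ is submodular and non-negative, and it vanishes on the generators of $\langle X\rangle$. Hence $\rho=\mathbb E\,\mathrm{rk}(r_v)$ agrees with $\bar c$ and with $-\bar c'$ on $\langle X\rangle$, and is a valuation there. Also $\rho(\xi)>\rho(\eta)$.

For $y,z\in\langle X\rangle$, put $y\mathrel\theta z$ if $\rho$ is constant on the interval from $y\sqcap z$ to $y\sqcup z$ in $\langle X\rangle$. Consider the identity
$$\rho(w)=\rho(w\sqcap z)+\rho(w\sqcup z)-\rho(z).$$
It shows that $\theta$ is transitive along chains $y\sqsubseteq z\sqsubseteq z'$. It also shows that if $y\sqsubseteq z$ and $y\mathrel\theta z$, then $(y\sqcup u)\mathrel\theta(z\sqcup u)$ for every $u$; the statement for meets is dual. By the Grätzer–Schmidt criterion [8], $\theta$ is a congruence.

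If $y\sqsubseteq z$, then all elements between $y\sqcup(u\sqcap z)$ and $(y\sqcup u)\sqcap z$ have the same meet and the same join with $u$. So $\rho$ is constant on them, and $\langle X\rangle/\theta$ is modular. By (L4) this quotient has no sublattice $\mathcal M_3$, and by (L3) it is distributive. Proposition 4.6 now gives $\xi\mathrel\theta\eta$, contradicting $\rho(\xi)>\rho(\eta)$. $\square$

Thus the Min Cut reduction of [14] for predicates on diamonds has no discrete analogue of subexponential size for integer-valued functions on diamonds.

### 5.3 Minimum cut

We finally compare cuts with general submodular set functions. We use the following result, in which the map is known as $F_{sep}$.

**Theorem 5.5 ([17])** *There are a map $\Phi:\{0,1\}^5\to\{0,1\}^5$ that preserves Hamming weight and does not increase Hamming distance, an integer-valued submodular function $f$ on $\{0,1\}^4$, and tuples $y^1,\ldots,y^5\in\{0,1\}^4$ such that*
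$$\sum_{i=1}^5f(\Phi_i(y^1,\ldots,y^5))>\sum_{i=1}^5f(y^i),$$
*where the components $\Phi_i$ of $\Phi$ act coordinatewise.*

**Theorem 5.6** *Every discrete cut formulation of the Boolean language $\Gamma_{\{0,1\}}\cup\{f\}$ on $n$ variables has $2^{\Omega(n)}$ nodes.*

**Proof:** Changing one input of $\Phi$ from $0$ to $1$ raises the weight of the output and changes at most one of its bits. So each $\Phi_i$ is monotone. It is also non-constant, and is therefore given by a lattice term. Hence $\Phi$ takes five finite cuts to five finite cuts.

Suppose that the ends of an arc have membership vectors $a,b\in\{0,1\}^5$ in five source sides. The arc is then cut $(\mathrm{dist}(a,b)+|a|-|b|)/2$ times. Applying $\Phi$ does not increase this number, so it does not increase the sum of $\bar c$ over the five cuts.

Suppose that $n$ is large and the network has at most $2^{\varepsilon n}$ nodes, with $\varepsilon$ from Proposition 4.4 for $q=5$. Dualizing the host amounts to reversing all arcs and exchanging the source and sink. So we may assume that there is a free and coherent set $X=\{x^1,\ldots,x^5\}$. Every coordinate is Boolean, so $r$ is a homomorphism on $\langle X\rangle$.

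Choose four coordinates on which $x^i$ equals $y^i$ for every $i$, and let $c$ be $f$ applied to them. Then
$$\sum_if(\Phi_i(y^1,\ldots,y^5))\le\sum_i\bar c\bigl(\Phi_i(e(x^1),\ldots,e(x^5))\bigr)\le\sum_i\bar c(e(x^i))=\sum_if(y^i).$$
This contradicts Theorem 5.5. $\square$

## 6 Conclusion

For discrete formulations, the identities of a lattice decide exactly, up to duality, in which varieties its submodular constraints can be rewritten. The least height is either at most linear or exponential. At the bottom of this hierarchy there is a further exponential gap between cuts and submodular set functions.

The main open question is whether discreteness can be dropped. We used it only to make the decoding of Boolean coordinates deterministic. For a real-valued formulation that merely preserves optimal values, this decoding can be random, and our proof does not apply.

Our hard languages contain functions with more than two values. It is therefore natural to ask whether supermodular *predicates* on every finite lattice have cut formulations of polynomial size. Proposition 3.6 shows that implementation by 2-monotone predicates on the same lattice cannot provide them in general.

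Finally, the bounds do not restrict algorithms that work in other ways. Sums of submodular set functions of bounded arity can be minimized by an adaptive sequence of flow computations [1], and polynomial oracle algorithms have been given for diamonds [7] and, recently, for modular lattices [5]. It would be interesting to know whether adaptive flow computations give comparably fast algorithms for integer-valued constraints on non-distributive lattices.
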